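# SHARP HITTING-TIME AND GAP BOUNDS FOR TABULAR ONLINE DISCOUNTED REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner confined to one trajectory of a discounted MDP must travel to a state before it can test the actions there. A recent statewise bound on this cost requires an irreducible optimal policy, uses a hitting cost that can be exponential in the number of states, and grows with up to the seventh power of the horizon $\Gamma=(1-\gamma)^{-1}$. We prove that in every communicating MDP with $S$ states, $A$ actions and diameter $D$, an $\varepsilon$-optimal policy can be found in

$$\widetilde O\Big(\Gamma^2\sum_s\big(D(s)+\Gamma\big)\,w(s)+S^2AD\Big)$$

transitions. Here $D(s)$ is the time needed to reach $s$ under the *fastest* policy, and $w(s)$ sums the inverse squared action gaps at $s$, each gap clipped to $[\varepsilon,1]$. The same algorithm satisfies a second bound, a maximum over states with prefactor $\Gamma^3$, which up to logarithms never exceeds the earlier bound. Lower bounds with deterministic costs match the leading sum for arbitrary profiles of large hitting times and small gaps, and show that the exponent 3 in the second bound is optimal. The main step is a level-set argument: launching equally many rollouts from each unresolved pair covers all starting states at once, at a polylogarithmic price.

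## 1 INTRODUCTION

We seek a policy that is $\varepsilon$-optimal from every state of an unknown discounted MDP, given one uninterrupted trajectory. Anonymous (2026, Theorem 3.7) showed that a state has to be paid for only until its best action is identified. If some deterministic optimal policy is irreducible, their version of stochastic policy mirror descent (SPMD) uses

$$\widetilde O\big(A^{1-p}\Gamma^7\varepsilon^{-2}+\mathcal E\big),\qquad \mathcal E:=\frac{A^{1-p}\Gamma^4}{\theta}\max_s\frac{H_\theta(s)}{\max\{\varepsilon/\Gamma,\Delta(s)\}^2}\tag{1}$$

transitions. The parameters satisfy $p\le1/2$ and $\theta\le1/(A\Gamma)$, and $\Delta(s)$ is the smallest gap at $s$. Up to constants, $H_\theta(s)$ is the *slowest* hitting time of $s$ among policies that give the optimal action probability at least $\theta$. That paper asks when the exponential growth of $H_\theta$ can be avoided, whether the horizon dependence can be reduced, and whether lower bounds can sum over states.

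A cycle of $S$ states shows the size of the first problem. One action advances at no cost, and the other returns to the first state at cost $\varepsilon$. The uniform policy needs $2^S-2$ expected steps to reach the last state, so (1) is at least of order $2^S\varepsilon^{-2}$. Yet every state can be reached in fewer than $S$ steps. For fixed $\gamma$, our bound is $\widetilde O(S^2\varepsilon^{-2}+S^3)$.

**What must be overcome.** There are four obstacles.

*(i) Resolved states still affect values.* Their costs and transitions enter the comparison of actions elsewhere. Estimating them to the final accuracy would charge for reaching them again.

*(ii) Too many trips.* Simulator methods request about $\Gamma^3\varepsilon^{-2}$ samples per pair, and each may cost a separate trip. Following each trip with a rollout suggests that $\Gamma^2\varepsilon^{-2}$ trips could suffice. However, the usual potential argument controls only the average error over starting states, and passing to the worst state loses a factor of the number of pairs.

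*(iii) Dependent counts.* Adaptive rollouts make the sample counts depend on the samples. Uniform concentration would then multiply the leading term by $S$.

*(iv) Shared trips.* A lower bound that sums over states must prevent one trip from serving many states.

**Contributions.** *Conceptually*, we show that an action with gap $\Delta$ requires about $\Gamma^2/\Delta^2$ trips to its state, whatever the gaps elsewhere.

*Technically*, we address the obstacles in order. (i) Resolved states are absorbed into the transitions of a smaller problem. (ii) A level-set argument turns average coverage into coverage from every start (Lemma 5.2). (iii) A replay provides fresh samples for fixed counts, and a penalized planner uses them (Lemma 5.1). (iv) In our hard family, every test of a suboptimal action ends the trip.

*Formally*:

- Theorem 3.2 gives the sum bound and the maximum bound. Proposition 3.3 shows that it improves on (1) wherever (1) applies.
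- Theorem 4.2 matches the leading term of the sum bound. Corollary 4.3 shows that this sum cannot become a maximum.
- Theorem 4.5 matches the maximum bound, including its power of $\Gamma$.

**Scope.** The algorithm is model-based and partly off-policy, so we prove nothing new about SPMD itself. The lower bounds concern constructed instances, and we do not claim optimality on every MDP. We also do not claim that the additive term $S^2AD$ is optimal.

## 2 RELATED WORK AND PRELIMINARIES

**Learning from one trajectory.** Anonymous (2026) localizes the analysis of Ju & Lan (2025), and we take from it the principle of charging only unresolved states. Under a fixed behavior policy, the bounds of Li et al. (2022) and Peng (2026) charge the rarest pair at full accuracy. Al Marjani et al. (2021) give instance-dependent bounds as $\delta\to0$. Table 1 compares our result with (1).

Table 1: Comparison with the previous statewise bound.

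| | Anonymous (2026) | Maximum bound | Sum bound |
|---|---|---|---|
| Finite when | $\pi^*$ irreducible | $\pi^*$ irreducible | MDP communicating |
| Hitting time | slowest policy, mass $\theta$ | slowest policy, mass $1/A$ | fastest policy |
| Horizon factor on it | $\Gamma^5$ to $\Gamma^7$ | $\Gamma^3$ (optimal) | $\Gamma^2$ (optimal) |
| Other terms | $A^{1-p}\Gamma^7\varepsilon^{-2}$ | none | $\Gamma^3\sum_sw(s)+S^2AD$ |

**Simulators and sample collection.** With a generative model, the minimax rate is $\widetilde\Theta(SA\Gamma^3\varepsilon^{-2})$ (Azar et al., 2013; Agarwal et al., 2020; Zurek & Chen, 2026). Feeding these requests to the collector of Tarbouriech et al. (2021) gives the leading term $A\Gamma^3\varepsilon^{-2}\sum_sD(s)$. Our sum bound removes a factor $\Gamma$ from this travel cost and replaces $\varepsilon$ by the gaps. Zanette et al. (2019) use gaps to reduce requests at suboptimal pairs, but optimal pairs keep an $\varepsilon$-dependent request. Their bound also adapts to variances, which ours does not.

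**Borrowed ideas.** Action elimination is due to Even-Dar et al. (2006). Inverse-count exploration appears in Ménard et al. (2021) and Amortila et al. (2024). Closest to our sampler is Wang (2026), who runs an inverse-count pilot, freezes its counts and collects fresh data. That work treats average reward, covers stationary flows and has no gap dependence.

Our batched updates follow Strehl et al. (2006), and the level-set argument is modeled on the De Giorgi–Stampacchia method (Stampacchia, 1965). The planner combines pessimism (Rashidinejad et al., 2021) with the absorbing-state argument of Agarwal et al. (2020). Its quadratic transform is a form of the total-variance argument of Azar et al. (2013); Peng (2026) uses a related certificate.

**Model.** Let $S,A\ge2$ and $\gamma\in(0,1)$. Given the past, playing $z=(s,a)$ yields a cost $C_t\in[0,1]$ with mean $c(z)$ and a next state with law $P(\cdot|z)$. Both $c$ and $P$ are unknown. The functions $V^\pi,Q^\pi$ are expected discounted costs, with minima $V^*,Q^*$.

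Fix a deterministic optimal policy $\pi^*$ with actions $a^*(s)$. Set $\Delta(s,a):=Q^*(s,a)-V^*(s)$ and $\Delta(s):=\min_{a\ne a^*(s)}\Delta(s,a)$. A policy is *$\varepsilon$-optimal* if $V^\pi\le V^*+\varepsilon$ at every state. We write $\tau_s$ for the hitting time of $s$ and $\mu f$ for the mean of $f$ under $\mu$.

**Assumption 2.1** (Communication). For every $s$, $D(s):=\max_x\min_\pi\mathbb E_x^\pi[\tau_s]$ is finite. We put $D:=\max_sD(s)$.

## 3 MAIN RESULTS

### 3.1 Elimination with excursions

The learner keeps a set $\mathcal A_s$ of *surviving* actions at each state. A state is *active* if $|\mathcal A_s|\ge2$. Let $\mathcal Z$ be the set of surviving pairs at active states.

An *excursion* from a surviving pair $z$ begins by playing $z$. After each of its steps:

- With probability $1-\gamma$ the learner ends it. The outcome is the symbol $\mathbf 1$ with probability $C_t$, and the symbol $\mathbf 0$ otherwise.
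- If it was not ended and the new state is active, it ends with that state as its outcome.
- In the remaining case it continues with the only surviving action.

Let $\mathsf P_z$ be the law of the outcome. A *rollout launched at $z$* is a sequence of consecutive excursions that starts from $z$ and continues until the outcome is $\mathbf 0$ or $\mathbf 1$. Ending an excursion never resets the environment.

Given $n$, a *sampler* chooses counts $N(z)$ and then collects $N(z)$ fresh outcomes from every $z\in\mathcal Z$. It aims at the coverage condition

$$\max_{z\in\mathcal Z}\ \mathbb E_z^{\pi^*}\Big[\sum_t\frac1{N(z_t)}\Big]\le\frac1n.\tag{2}$$

Here $z_0=z,z_1,\dots$ are the starting pairs of the excursions in a rollout that follows $\pi^*$ after its first action.

Let $\widehat{\mathsf P}_z$ be the empirical law of the fresh outcomes. With $L$ and $\lambda$ as in Algorithm 1, set $b(z):=8L/(\lambda N(z))$. The planner takes the least nonnegative solution of

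$$\hat q(z)=\min\{1,\widehat{\mathsf P}_z\hat v+b(z)\},\qquad \hat v(s)=\min_{a\in\mathcal A_s}\hat q(s,a),\qquad \hat v(\mathbf 0)=0,\quad \hat v(\mathbf 1)=1.\tag{3}$$

**Algorithm 1** One run with budget $T$

1. Set $R:=\lceil\log_2(4/\delta)\rceil$ and $L:=\lceil\ln(16RSAT^3/\delta)\rceil$. Let all actions survive.
2. For phases $j=0,1,\dots$:
   - Set $\lambda:=2^{-j}/(2\Gamma)$ and $n:=\lceil48L/\lambda^2\rceil$. Call the sampler and solve (3).
   - Let $\hat\pi$ minimize $\hat q$ at active states and play the surviving action elsewhere.
   - At each active state, eliminate every $a$ with $\hat q(s,a)>\hat v(s)+\lambda$.
   - If $2^{-j}\le\varepsilon$ or no state remains active, return $\hat\pi$.
3. Abandon the run if it needs more than $T$ steps or the sampler supplies too few outcomes.

The *full algorithm* takes $T=2,4,8,\dots$ in turn. For each $T$ it makes $R$ runs with each of the two samplers below, always continuing from the current state. It outputs the first policy returned.

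### 3.2 Two samplers

**Walking.** Set $N(z):=\lceil\Gamma n\rceil$. Play uniformly among surviving actions and begin an excursion at each visit to an active state. Stop when all counts are met.

**Launching.** This sampler makes two passes. Before each rollout, a *navigator* (Appendix D) brings the learner to the launch state.

Put $k:=\lceil2\Gamma^2L\rceil$ and $J:=\lfloor\log_2(SA)\rfloor+1$. The first pass keeps counters $M(z)$, initially 0, and a table $u(z)$, initially 1. Write $u(s):=\max_{a\in\mathcal A_s}u(s,a)$ and $u(\mathbf 0):=u(\mathbf 1):=0$. The pass has $J$ *blocks*, and each block launches $20JLn$ rollouts at every pair of $\mathcal Z$. After any excursion, say from $z$ with outcome $y$:

1. Record the current number $u(y)$ at $z$, and increase $M(z)$ by one.
2. If $k$ divides $M(z)$, set
$$u(z)\leftarrow\min\Big\{u(z),\ \frac{4n}{M(z)}+\text{mean of the last }k\text{ records at }z\Big\}.\tag{4}$$
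3. If $y$ is a state, continue with a surviving action maximizing $u(y,\cdot)$.

At the end, fix $N(z):=\lceil M(z)/4\rceil$.

The second pass is a *replay*. It repeats every rollout with fresh randomness, using the same launch pair and restoring the table, counters and records held when the original began. The sampler supplies the first $N(z)$ replay outcomes from each $z$.

### 3.3 Local complexities

Let $D_\vartheta(s)$ be the supremum of $\mathbb E_x^\pi[\tau_s]$ over all $x$ and all stationary $\pi$ with $\pi(a^*(y)|y)\ge\vartheta$ for every $y$. It may be infinite. By Proposition 3.2 of Anonymous (2026), $D_\vartheta(s)\le H_\vartheta(s)$.

**Definition 3.1** (Weights and complexities). Let $\bar\Delta(s,a):=\min\{1,\max\{\varepsilon,\Delta(s,a)\}\}$ and $w(s):=\sum_{a\ne a^*(s)}\bar\Delta(s,a)^{-2}$. Define

$$\mathcal C_{\rm sum}:=\Gamma^2\sum_s\big(D(s)+\Gamma\big)w(s),\qquad \mathcal C_{\max}:=\Gamma^3\max_sD_{1/A}(s)\,w(s).$$

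### 3.4 Sample complexity bound

**Theorem 3.2** (Statewise sample complexity). *Let Assumption 2.1 hold, $\delta\in(0,1)$ and $\varepsilon\in[0,1)$. If $\varepsilon=0$, assume that the optimal policy is unique. Put*

$$\mathcal C:=\min\big\{\mathcal C_{\max},\ \mathcal C_{\rm sum}+S^2AD\big\}.$$

*With probability at least $1-\delta$, the full algorithm returns a deterministic $\varepsilon$-optimal policy within*

$$O\big(\mathcal C\ln^5(SA\,\mathcal C/\delta)\big)$$

*transitions. The expected number of transitions obeys the same bound. The constant is universal, and the algorithm uses only $S,A,\gamma,\varepsilon,\delta$.*

**Interpreting the bound.** In $\mathcal C_{\rm sum}$, state $s$ receives $\Gamma^2w(s)$ trips. Each costs $D(s)$ for travel and $\Gamma$ for the rollout. A state whose gaps exceed $\varepsilon$ contributes nothing that depends on $\varepsilon$ or on smaller gaps elsewhere. There is no $\varepsilon^{-2}$ baseline, so the theorem also covers exact identification.

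**Proposition 3.3** (Comparison with (1)). *Let $\gamma\ge3/4$ and $\varepsilon>0$, and let $\pi^*$ be irreducible. Then $\mathcal C_{\max}\le\mathcal E/\sqrt A$. The right side can be divided by $\Gamma^2$ if all $\Delta(s)\le1$, and by $\Gamma^4$ if all $\Delta(s)\le\varepsilon/\Gamma$.*

## 4 SHARPNESS OF BOTH BOUNDS

In this section $\gamma\in[3/4,1)$, $0<\varepsilon\le1/500$ and $\delta\le1/8$. Consider all MDPs with deterministic costs and an irreducible deterministic optimal policy. Call an algorithm *correct* if on each of them it stops almost surely and returns an $\varepsilon$-optimal stationary policy with probability at least $1-\delta$. The policy may be randomized. Write $T_{\rm stop}$ for the number of transitions used.

### 4.1 A gated tree

**Example 4.1** (Gated tree). Choose $m\ge2$, reals $d_m\ge\dots\ge d_1\ge\Gamma+\log_2m$, and gaps $\Delta_{i,a}\in[0,1/8]$ for $i\le m$ and $2\le a\le A$. The states are the $2m-1$ nodes of a balanced binary tree with leaves $g_1,\dots,g_m$, the targets $s_1,\dots,s_m$, and two states $x^+,x^-$. The trajectory starts at the root.

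- At an internal node, action 1 leads to one child and all other actions to the other child. Repeating action 1 from the root leads to $g_m$.
- At the *gate* $g_i$, action 1 moves to $s_i$ with probability $1/d_i$ and otherwise stays. Other actions move to the root.
- At $s_i$, action $a\ge2$ moves to $x^\pm$ with probability $\frac12\pm4\Delta_{i,a}/(\gamma\Gamma)$. Action 1 moves to $s_{i-1}$ if $i\ge2$, and to $x^\pm$ with equal probabilities if $i=1$.
- At $x^\pm$, every action stays with probability $\gamma$. On leaving, the chain goes with equal probabilities to the root or to a uniformly random tree node.

The cost is $\frac12\pm\frac{1+\gamma}8$ at $x^\pm$ and $\frac12$ elsewhere. Outside the targets, actions $a\ge2$ cost an additional $\frac14$.

**Theorem 4.2** (Lower bound for every profile). *In Example 4.1, action 1 is optimal everywhere and induces an irreducible chain. Moreover, $\Delta(s_i,a)=\Delta_{i,a}$ and $D(s_i)=\Theta(d_i)$. Every correct algorithm satisfies, on this instance,*

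$$\mathbb E[T_{\rm stop}]\ \ge\ 10^{-4}\,\Gamma^2\sum_id_i\,w(s_i)\,\ln\frac1{4\delta}\ =\ \Omega\big(\mathcal C_{\rm sum}\ln(1/\delta)\big).$$

Theorem 3.2 is therefore tight up to logarithms on each such instance with $\mathcal C_{\rm sum}\ge S^2AD$.

**Corollary 4.3** (The sum is necessary). *Fix $\gamma$. For large $m$, take $A=2$, $d_i=m$ and $\Delta_{i,2}=\varepsilon$. Then $\max_sD_1(s)w(s)=O(m^2+m\varepsilon^{-2})$, while every correct algorithm has $\mathbb E[T_{\rm stop}]=\Omega(m^2\varepsilon^{-2})$.*

Here $D_1(s)\ge D(s)$ is the hitting time under $\pi^*$. Thus (1) becomes false if $H_\theta$ is simply replaced by either of these hitting times.

### 4.2 A leaking corridor

**Example 4.4** (Leaking corridor). Let $A=2$, $m:=\lceil\Gamma\rceil$, $d\ge\Gamma$, $\eta:=500\varepsilon/\Gamma$ and $\sigma\in\{1,2\}^m$. The states are $g,s_1,\dots,s_m,x^+,x^-$, and the trajectory starts at $g$.

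- At $g$, both actions move to $s_1$ with probability $1/d$ and otherwise stay.
- From $s_i$ the chain moves to $s_{i+1}$ with probability $\gamma$, where $s_{m+1}:=g$. Otherwise it moves to $x^\pm$, with conditional probabilities $\frac12$ under action $\sigma_i$ and $\frac12\pm\eta$ under the other action.
- At $x^\pm$ it stays with probability $\gamma$ and otherwise moves to $g$.

Costs are as in Example 4.1.

**Theorem 4.5** (The exponent 3). *For every $\sigma$, $\mathcal C_{\max}=O(\Gamma^3d\varepsilon^{-2})$. Every correct algorithm has $\mathbb E[T_{\rm stop}]=\Omega(\Gamma^3d\varepsilon^{-2})$ for some $\sigma$.*

## 5 PROOF SKETCH

Three lemmas give the upper bound. Each concerns one phase and holds conditionally on the history before it. The appendix contains the complete proofs.

### 5.1 Planning from unequal counts

A rollout that starts at $z$ and follows $\pi$ ends in $\mathbf 1$ with probability $q^\pi(z):=Q^\pi(z)/\Gamma$. The excursion model therefore preserves all values, and its only nonterminal states are the active ones.

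**Lemma 5.1** (Planning). *Suppose that $\pi^*$ survives, the counts are fixed before the outcomes are drawn, and (2) holds. With probability at least $1-6e^{-L}\sum_zN(z)$,*

$$q^*-\frac\lambda4\le\hat q\le q^*+\frac{3\lambda}4\ \text{ on }\mathcal Z,\qquad V^{\hat\pi}\le V^*+\lambda\Gamma\ \text{ at every state.}$$

The proof passes values through $x\mapsto x+\lambda x(1-x)$. The curvature of this map absorbs the variance term in Bernstein's inequality. Only the penalties $b(z)$ accumulate along a rollout, and (2) bounds their sum.

### 5.2 Covering every starting state

**Lemma 5.2** (Equal launches suffice). *For the launching sampler, the following holds outside an event of probability at most $(SAT+T+2SA)e^{-L}$. If both passes finish within the budget, then (2) holds with any surviving policy in place of $\pi^*$, and the replay supplies all requested outcomes.*

Within one block, each pair can account for only $O(nL)$ of the table mass above a given level. Each pair lying above the next level demands twice that amount through its launches. So the number of pairs above the level halves with each block. After $J$ blocks the whole table is at most $1/2$.

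### 5.3 Navigation and phase accounting

**Lemma 5.3** (Navigation). *Suppose that during at most $T$ steps the navigator receives at most $r(s)$ requests for each state $s$, in any adaptive order and from any starting states. Its expected number of steps is at most $2\sum_sr(s)D(s)+O(S^2ADL^2)$.*

In phase $j$, every surviving action other than $a^*(s)$ has $\bar\Delta\le2^{1-j}$, and each pair of $\mathcal Z$ receives $\widetilde O(4^j\Gamma^2)$ launches. Summing over phases gives $\mathcal C_{\rm sum}$. The walking sampler needs $\Gamma$ times as many visits but collects them at all states in parallel, which gives $\mathcal C_{\max}$.

## 6 DISCUSSION

These results address the three questions of Anonymous (2026) at the level of sample complexity. The exponential hitting cost can always be replaced by the shortest hitting time, at the price of a sum over states and an additive navigation term. The sum is unavoidable. The optimal horizon factor on the hitting time is $\Gamma^2$ in the sum and $\Gamma^3$ in the maximum.

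We have not optimized the navigation term or the logarithms. Our bounds treat gaps above 1 as equal to 1, and they do not exploit a small variance or value span.

## APPENDIX

**Guide.** Appendix A collects basic facts. Appendices B–D prove the lemmas of Section 5. Appendix E proves the results of Section 3, and Appendix F proves the lower bounds.

## A EXCURSIONS AND A CONCAVE TRANSFORM

Given the past, a step of an excursion at pair $z$ produces $\mathbf 1$ with probability $(1-\gamma)c(z)$ and $\mathbf 0$ with probability $(1-\gamma)(1-c(z))$. It continues to $s'$ with probability $\gamma P(s'|z)$. This has three consequences.

**(E1)** An excursion from $z$ has outcome law $\mathsf P_z$ given any past. Once counts $N$ are fixed, the next $N(z)$ outcomes from each $z$ form an independent array with these laws. To see this, multiply conditional probabilities in the order in which entries are drawn. If a run ends early, we complete the array with virtual excursions.

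**(E2)** Whatever the actions, a rollout lasts a geometric number of steps with mean $\Gamma$. It contains at most that many excursions.

**(E3)** Let $\pi$ be a surviving policy. Put $v^\pi:=V^\pi/\Gamma$, $v^\pi(\mathbf 0):=0$ and $v^\pi(\mathbf 1):=1$. A rollout from $z$ under $\pi$ ends in $\mathbf 1$ with probability $\sum_t(1-\gamma)\gamma^t\mathbb E[C_t]=q^\pi(z)$, and $q^\pi(z)=\mathsf P_zv^\pi$. This also holds for the surviving pair at an inactive state. Hence, if $\pi^*$ survives, an upper bound on $v^\pi-v^*$ at active states extends to all states.

For $\lambda\in(0,1/2]$, let $\phi(x):=x+\lambda x(1-x)$ on $[0,1]$ and $\phi(x):=1$ for $x>1$. On $[0,1]$ its slope lies in $[1/2,3/2]$. For $x,t\ge0$, any law $\mu$ and any $[0,1]$-valued $f$,

$$\phi(x)\le x+\frac\lambda4,\qquad \min\{1,\phi(x)+t\}\le\phi(x+2t),\qquad \mu\phi(f)=\phi(\mu f)-\lambda\operatorname{Var}_\mu f.\tag{5}$$

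**Lemma A.1.** *Let $\hat\mu$ be the empirical law of $N$ independent draws from $\mu$, and fix a $[0,1]$-valued $f$. Each of the following holds with probability at least $1-2e^{-L}$:*

$$\hat\mu\phi(f)\le\phi(\mu f)+\frac{2L}{\lambda N},\qquad\qquad \mu\phi(f)\le\phi(\hat\mu f)+\frac{2L}{\lambda N}.$$

*Proof.* For $[0,1]$-valued $g$, Bernstein's inequality gives $|\hat\mu g-\mu g|\le\sqrt{2L\operatorname{Var}_\mu g/N}+L/N$ with probability at least $1-2e^{-L}$. Let $\sigma^2:=\operatorname{Var}_\mu f$. Take $g=\phi(f)$ for the first claim and $g=f$ for the second. Since $\phi$ is $\frac32$-Lipschitz, the quantities $\hat\mu\phi(f)-\mu\phi(f)$ and $\phi(\mu f)-\phi(\hat\mu f)$ are, on the respective events, at most

$$\frac32\Big(\sigma\sqrt{\frac{2L}N}+\frac LN\Big)\le\lambda\sigma^2+\frac{9L}{8\lambda N}+\frac{3L}{2N}\le\lambda\sigma^2+\frac{2L}{\lambda N}.$$

The identity in (5) cancels $\lambda\sigma^2$. ∎

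## B PROOF OF LEMMA 5.1 (PLANNING)

The operator in (3) is monotone and nonexpansive in the supremum norm. Its least solution is the limit of the iterates started from zero at active states. It therefore lies below every *supersolution*, meaning a nonnegative function with the same terminal values that the operator does not increase. The error term in Lemma A.1 equals $b(z)/4$.

**Upper estimate.** Let $W(z):=\mathbb E_z^{\pi^*}\sum_tb(z_t)$ and $W(s):=W(s,a^*(s))$, with $W=0$ at $\mathbf 0,\mathbf 1$. Then $W(z)=b(z)+\mathsf P_zW$. By (2), $W\le8L/(\lambda n)\le\lambda/6$.

The function $f:=\min\{1,v^*+3W\}$ does not depend on the fresh outcomes. Apply the first inequality of Lemma A.1 to $f$ at every $z$. By (5),

$$\min\{1,\widehat{\mathsf P}_z\phi(f)+b(z)\}\le\phi\big(\mathsf P_zf+\tfrac52b(z)\big)\le\phi\big(q^*(z)+3W(z)\big).$$

At $z=(s,a^*(s))$ the right side equals $\phi(f(s))$. So $\phi(f)$ is a supersolution and $\hat v\le\phi(f)$. The same display then gives

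$$\hat q\le\phi(q^*+3W)\le q^*+\tfrac{3\lambda}4.\tag{6}$$

**Decoupling.** For an active $s$ and $x\in[0,1]$, let $\hat v^{s,x}$ be the least solution of (3) with the equation at $s$ replaced by $\hat v(s)=x$. It uses no outcome drawn from a pair at $s$. Induction on the iterates shows that it is 1-Lipschitz in $x$.

For $x=\hat v(s)$ we have $\hat v^{s,x}=\hat v$. Indeed, $\hat v$ solves the modified system, so $\hat v^{s,x}\le\hat v$. By monotonicity, the original operator maps $\hat v^{s,x}$ to at most $x$ at $s$, and leaves it unchanged elsewhere. Thus $\hat v^{s,x}$ is a supersolution of (3), and $\hat v\le\hat v^{s,x}$.

**Lower estimate.** For each $z=(s,a)$, apply the second inequality of Lemma A.1 to $\hat v^{s,x}$ for every $x\in\{0,1/N(z),\dots,1\}$. Rounding $\hat v(s)$ to this grid gives

$$\mathsf P_z\phi(\hat v)\le\phi(\widehat{\mathsf P}_z\hat v)+\frac{b(z)}4+\frac3{N(z)}\le\phi(\widehat{\mathsf P}_z\hat v)+\frac{b(z)}2.$$

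The left side is at most 1, so (5) yields $\mathsf P_z\phi(\hat v)\le\phi(\hat q(z))$. Hence $\phi(\hat v)$ is a bounded supermartingale along a rollout of $\hat\pi$, with terminal values 0 and 1. It follows that $v^{\hat\pi}\le\phi(\hat v)$ and

$$q^*(z)\le\mathsf P_zv^{\hat\pi}\le\phi(\hat q(z))\le\hat q(z)+\tfrac\lambda4.$$

Together with (6), this also gives $v^{\hat\pi}\le\hat v+\lambda/4\le v^*+\lambda$ at active states. By (E3), the bound $v^{\hat\pi}\le v^*+\lambda$ holds everywhere.

We used Lemma A.1 at most $N(z)+2\le3N(z)$ times for each pair, which gives the stated probability. ∎

## C PROOF OF LEMMA 5.2 (EQUAL LAUNCHES SUFFICE)

Index the excursions of the first pass by $t$. Let $z_t$ be the starting pair, $y_t$ the outcome, $u_t$ the table before the excursion, and $o_t:=u_t(y_t)$ the record. The table stays in $[0,1]$ and never increases. The $r$-th *batch* at $z$ consists of its excursions numbered $(r-1)k+1,\dots,rk$. We use $n\ge192\Gamma^2L\ge2k+1$ and $L\ge1+\ln T$.

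**Step 1: The level sets halve.** This step is deterministic. Let $B_i$ be the set of pairs with $u(z)>i/(2J)$ at the end of block $i$, with $B_0=\mathcal Z$. Fix a block $i\ge1$ and put

$$\psi(x):=\Big(x-\frac{i-1}{2J}\Big)_+.$$

Throughout this block, $\psi(u(z))=0$ for $z\notin B_{i-1}$.

Consider a rollout with first excursion $t_0$. If it continues after excursion $t$, then $u_{t+1}(z_{t+1})=u_{t+1}(y_t)$. If it ends there, then $u_{t+1}(y_t)=0$. Telescoping over the rollout gives

$$\psi(u_{t_0}(z_{t_0}))=\sum_t\big[\psi(u_t(z_t))-\psi(o_t)\big]+\sum_t\big[\psi(u_t(y_t))-\psi(u_{t+1}(y_t))\big].\tag{7}$$

We sum (7) over all rollouts of the block and bound its three parts.

*Left side.* Each launch at a pair of $B_i$ contributes at least $1/(2J)$. The total is at least $10Ln|B_i|$.

*Second sum.* Only the entry $z_t$ changes after excursion $t$, and $\psi(u(y))=\max_a\psi(u(y,a))$ for a state $y$. Each term is therefore at most $\psi(u_t(z_t))-\psi(u_{t+1}(z_t))$. These decrements total at most $|B_{i-1}|$.

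*First sum.* Pairs outside $B_{i-1}$ contribute at most zero. Fix $z\in B_{i-1}$. If batch $r$ at $z$ lies entirely in the block, then (4) and the convexity and 1-Lipschitz property of $\psi$ give, for each $t$ in batch $r+1$,

$$\psi(u_t(z))\le\frac{4n}{rk}+\frac1k\sum_{t'\in\text{batch }r}\psi(o_{t'}).$$

Batch $r+1$ has at most $k$ members, so the negative terms of batch $r$ cancel its positive terms up to $4n/r$. At most $2k$ excursions from $z$ in the block are not covered in this way. Hence $z$ contributes at most $2k+4n\sum_{r\le T}1/r\le2k+4nL$.

Combining the three bounds,

$$10Ln|B_i|\le(2k+1+4nL)|B_{i-1}|\le5Ln|B_{i-1}|.$$

Thus $|B_J|\le SA\,2^{-J}<1$, and the final table $u$ is at most $1/2$ everywhere.

**Step 2: A small table certifies coverage.** The record $o_t\in[0,1]$ has conditional mean $\mathsf P_{z_t}u_t$. By the Azuma–Hoeffding inequality, the average of a given batch falls more than $1/(2\Gamma)$ below the average of its conditional means with probability at most $e^{-k/(2\Gamma^2)}\le e^{-L}$. Exclude these events for the at most $SAT$ possible batches.

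Every final entry is below 1, so it was set by (4). The counters only increase and $u_t\ge u$. The final values therefore satisfy

$$u(z)\ge\frac{4n}{M(z)}+\mathsf P_zu-\frac1{2\Gamma}\qquad(z\in\mathcal Z).$$

Iterate this along a rollout of any surviving policy $\pi$, using $u(s)\ge u(s,\pi(s))$ and (E2). We obtain

$$4n\,\mathbb E_z^\pi\sum_t\frac1{M(z_t)}\le u(z)+\frac12\le1.$$

Since $N\ge M/4$, condition (2) follows.

**Step 3: The replay meets the counts.** Put $\ell:=\lceil\Gamma L\rceil$. By (E2), except with probability $T\gamma^\ell\le Te^{-L}$, no rollout of the first pass has more than $\ell$ excursions.

Fix $z$. Let $X_i$ be the number of excursions from $z$ in rollout $i$, divided by $\ell$ and capped at 1. Let $X_i'$ be the same quantity for its replay. The law of the excursion sequence depends only on the launch pair and the stored memory. So $X_i$ and $X_i'$ have the same conditional mean $\mu_i$ given their respective pasts.

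On $[0,1]$ we have $e^x\le1+(e-1)x$ and $e^{-x}\le1-(1-1/e)x$. The corresponding exponential supermartingales show that each of

$$\sum_iX_i\le(e-1)\sum_i\mu_i+L,\qquad \sum_iX_i'\ge(1-1/e)\sum_i\mu_i-L$$

fails with probability at most $e^{-L}$. Outside these events, the replay contains at least $M(z)/e-2L\ell$ excursions from $z$.

Finally, $M(z)\ge20Ln\ge3840\Gamma^2L^2$ and $2L\ell\le4\Gamma L^2$. The replay count is thus an integer no smaller than $M(z)/4$, hence at least $N(z)$. A union bound over Steps 2 and 3 completes the proof. ∎

## D THE NAVIGATOR AND PROOF OF LEMMA 5.3

The navigator is an optimistic shortest-path method in the style of Jaksch et al. (2010) and Tarbouriech et al. (2021). We give a proof because rollouts move the state between requests.

**Definition.** The navigator starts afresh in each phase and keeps counts and empirical laws $\hat P_z$ of its own transitions. A new *leg* begins at each request and whenever a count reaches a power of two. At the start of a leg, let $\nu(z)$ be the larger of 1 and the count of $z$. Put $\beta:=(S+1)L$ and

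$$\mathcal P_z:=\Big\{\text{laws }\mu:\ \big\|\sqrt\mu-\sqrt{\hat P_z}\big\|_2^2\le\beta/\nu(z)\Big\}.$$

For an unvisited pair, $\hat P_z$ is arbitrary and $\mathcal P_z$ contains all laws. With goal $g$, compute the least nonnegative solution of

$$h(g)=0,\qquad h(s)=1+\min_a\min_{\mu\in\mathcal P_{(s,a)}}\mu h\quad(s\ne g).$$

Play minimizing actions until $g$ is reached or the next leg begins. If there is no finite solution, play arbitrarily.

*Proof of Lemma 5.3.* For $i$ independent samples, the method of types gives $\Pr(\mathrm{KL}(\hat P_z\|P_z)>x)\le(i+1)^Se^{-ix}$, where $P_z:=P(\cdot|z)$ (Cover & Thomas, 2006, Theorem 11.2.1). Also $\|\sqrt\mu-\sqrt{\mu'}\|_2^2\le\mathrm{KL}(\mu\|\mu')$. So, except with probability $SATe^{-L}$, every leg starts with $P_z\in\mathcal P_z$ for all $z$. Legs that start otherwise add at most $SAT^2e^{-L}\le1$ to the expected time.

Consider a leg that starts with valid sets. The true minimal hitting times form a supersolution, so $f:=h/D(g)$ takes values in $[0,1]$. Suppose that $z=(s,a)$ is played, with minimizing law $\mu$. Then $\mu f=f(s)-1/D(g)$, and $\xi:=\|\sqrt\mu-\sqrt{P_z}\|_2$ satisfies $\xi^2\le4\beta/\nu(z)$.

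Let $\sigma^2:=\operatorname{Var}_{P_z}f$. Apply the identity

$$\mu-P_z=(\sqrt\mu-\sqrt{P_z})^2+2\sqrt{P_z}(\sqrt\mu-\sqrt{P_z})$$

to $f-P_zf$. By Cauchy–Schwarz, $|\mu f-P_zf|\le\xi^2+2\xi\sigma$. Using (5) with $\lambda=1/2$,

$$P_z\phi(f)\le\phi(\mu f)+\tfrac32(\xi^2+2\xi\sigma)-\tfrac12\sigma^2\le\phi(f(s))-\frac1{2D(g)}+6\xi^2.$$

By optional stopping, the expected length of the leg is at most $2D(g)+48D\beta\,\mathbb E\sum_t1/\nu(z_t)$, where the sum runs over its steps.

There is one leg per request and at most $SA(1+\log_2T)$ further legs. At the $i$-th visit to $z$ we have $\nu(z)\ge i/2$. The sums over all legs therefore total at most $2SA(1+\ln T)$. Adding the bounds proves the lemma. ∎

## E PROOFS OF THEOREM 3.2 AND PROPOSITION 3.3

**Step 1: One run is correct.** A completed phase $j$ uses at least $n\ge192\cdot4^j$ steps. Hence at most $\min\{L,T\}$ phases begin. The walking sampler satisfies (2) by (E2), and Lemma 5.2 handles the launching sampler. A phase with $\sum_zN(z)>T$ is never completed.

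We can thus apply (E1) and Lemma 5.1 phase by phase, as long as $\pi^*$ survives. Call the exceptional events of Lemmas 5.1 and 5.2 *failures*. Their total probability in a run is at most

$$T\,(SAT+7T+2SA)\,e^{-L}\le4SAT^2e^{-L}\le\frac\delta{4RT}.$$

Consider a completed phase with no failure so far. At an active state,

$$\hat q(s,a^*(s))\le v^*(s)+\tfrac{3\lambda}4\le\hat v(s)+\lambda,$$

so $\pi^*$ survives again. Every retained action satisfies

$$q^*(s,a)\le\hat v(s)+\tfrac{5\lambda}4\le v^*(s)+2\lambda,$$

that is, $\Delta(s,a)\le2^{-j}$.

If the run returns because $2^{-j}\le\varepsilon$, its error is at most $\lambda\Gamma\le\varepsilon$. If it returns because no state is active, then $\hat\pi=\pi^*$, since both survive. Over all runs, the probability of returning an incorrect policy is at most $\sum_{T=2,4,\dots}2R\,\delta/(4RT)=\delta/2$.

**Step 2: Counting active pairs.** Let $G_j$ be the event that phase $j$ begins with no earlier failure in the run. Put

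$$\kappa_j(s):=\#\{a\ne a^*(s):\bar\Delta(s,a)\le2^{1-j}\}.$$

For $j\ge1$, the event $G_j$ implies $\varepsilon<2^{1-j}$ and that all surviving gaps are at most $2^{1-j}$. For $j=0$ we have $\bar\Delta\le1$. So on $G_j$, every active state has $|\mathcal A_s|\le2(|\mathcal A_s|-1)\le2\kappa_j(s)$. A geometric sum gives

$$\sum_{j\ge0}4^j\kappa_j(s)\le\tfrac{16}3\,w(s).\tag{8}$$

Let $T_j$ be the number of steps in phase $j$. In that phase $n=O(4^j\Gamma^2L)$.

**Step 3: Time of a launching run.** The two passes launch at most $40J^2Ln=O(4^j\Gamma^2L^4)$ rollouts at each pair of $\mathcal Z$. By (E2) and Lemma 5.3,

$$\mathbb E[T_j\mathbb 1_{G_j}]=O\Big(L^4\Gamma^2\sum_s4^j\kappa_j(s)\big(D(s)+\Gamma\big)+S^2ADL^2\Big).$$

By (8), the sum over the at most $L$ phases is $O(L^4(\mathcal C_{\rm sum}+S^2AD))$.

**Step 4: Time of a walking run.** Assume $\mathcal C_{\max}<\infty$. On $G_j$, the walking policy gives every $a^*(s)$ probability at least $1/A$. From any state, the expected time to play a given pair of $\mathcal Z$ is therefore at most

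$$\bar h:=\max_{s\text{ active}}|\mathcal A_s|\big(1+D_{1/A}(s)\big).$$

Each window of $\lceil2\bar h\rceil$ steps contains such a play with conditional probability at least $1/2$. Let $N:=\lceil\Gamma n\rceil$. By Azuma–Hoeffding, $8(N+1)$ windows contain fewer than $N+1$ plays of that pair with probability at most $e^{-2(N+1)}\le1/(2SA)$. After $N+1$ plays, $N$ excursions from the pair have ended.

Each stretch of $8(N+1)$ windows thus completes the phase with probability at least $1/2$. The expected duration is $O(N\bar h)$, which is $O(L\,\mathcal C_{\max})$ by Step 2. Summing over phases gives $O(L^2\mathcal C_{\max})$.

**Step 5: Doubling the budget.** For one of the two samplers, $\sum_j\mathbb E[T_j\mathbb 1_{G_j}]\le c_0L^4\mathcal C$ with a universal $c_0$. Suppose $T\ge4c_0L^4\mathcal C$. By Markov's inequality and the failure bound of Step 1, a run with this sampler returns with probability at least $1/2$, from any starting state.

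The condition on $T$ holds for all budgets from some power of two $T^*=O(\mathcal C\ln^4(SA\,\mathcal C/\delta))$ onward. Each such budget passes without a return with conditional probability at most $2^{-R}\le\delta/4$. The budgets up to $T^*$ use at most $4RT^*$ steps. Together with Step 1, this proves the high-probability claim. The expected time is at most

$$4RT^*+\sum_{i\ge1}4^{-i}\cdot2R\,2^iT^*=6RT^*.\qquad∎$$

*Proof of Proposition 3.3.* The threshold in Lemma G.8 of Anonymous (2026) satisfies

$$\theta\le\big((1-p)B_{\max}\Gamma\big)^{-1/(1-p)},$$

where $p\le1/2$ and $B_{\max}\ge24A^{1-p}$. Hence $\theta\le1/(A\Gamma)$, and $D_{1/A}\le D_\theta\le H_\theta$. With $\varrho(s):=\max\{\varepsilon/\Gamma,\Delta(s)\}$, we get

$$\mathcal E\ge A^{3/2}\Gamma^5\max_s\frac{D_{1/A}(s)}{\varrho(s)^2}.$$

On the other hand, $w(s)\le A/\bar\Delta(s)^2$, where $\bar\Delta(s):=\min\{1,\max\{\varepsilon,\Delta(s)\}\}$. The ratio $\varrho(s)/\bar\Delta(s)$ is always at most $\Gamma$, since $\Delta(s)\le\Gamma$. It is at most 1 if $\Delta(s)\le1$, and it equals $1/\Gamma$ if $\Delta(s)\le\varepsilon/\Gamma$. The three claims follow. ∎

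## F LOWER BOUND PROOFS

We use the standard change of measure (Kaufmann et al., 2016; for MDPs, Al Marjani et al., 2021). Let two MDPs share their deterministic costs and initial state. Suppose that an algorithm stops almost surely in both, with finite expected time in the first. Then the laws of its history and output satisfy

$$\mathrm{KL}(\mathbb P\|\mathbb P')=\sum_z\mathbb E[N_z]\,\mathrm{KL}\big(P(\cdot|z)\,\|\,P'(\cdot|z)\big),\tag{9}$$

where $N_z$ counts the plays of $z$. Expected times may be assumed finite, since otherwise there is nothing to prove. For Bernoulli laws we use $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$.

In both examples, define $V(x^\pm):=\Gamma/2\pm\Gamma/8$ and $V:=\Gamma/2$ elsewhere. Let $\tilde c(s,a):=c(s,a)+\gamma P(\cdot|s,a)V-V(s)$. Telescoping gives, for every stationary $\pi$,

$$V^\pi(s)-V(s)=\mathbb E_s^\pi\sum_t\gamma^t\,\tilde c(S_t,A_t).\tag{10}$$

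Since $(1-\gamma^2)\Gamma=1+\gamma$, outside the targets $\tilde c$ equals 0 for action 1 and $1/4$ for all other actions.

### Proof of Theorem 4.2

*Parameters.* At targets, $\tilde c(s_i,1)=0$ and $\tilde c(s_i,a)=\Delta_{i,a}$. By (10), $V^*=V$ and the gaps are as stated. Since $\gamma\Gamma\ge3$, every split between $x^+$ and $x^-$ has probabilities in $[1/3,2/3]$.

Any policy playing action 1 at all tree nodes is irreducible. Indeed, every state leads to both $x^+$ and $x^-$, these lead to every tree node, and $g_i$ leads to $s_i$.

From any state, the root can be reached in $O(\Gamma+\log m)$ expected steps. Therefore $D(s_i)=O(d_i)$, and $D(s)=O(d_1)$ for the other $2m+1$ states. Reaching $s_i$ from the root requires passing a gate $g_j$ with $j\ge i$. Each step does so with probability at most $1/d_i$, so $D(s_i)\ge d_i$. The states outside the targets have weight $16(A-1)\le\min_iw(s_i)$. Hence $\mathcal C_{\rm sum}=\Theta(\Gamma^2\sum_id_iw(s_i))$.

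*Alternatives.* Fix $i$ and $a\ge2$. Let $\mathcal M^\pm$ be obtained by replacing $\Delta_{i,a}$ with $\pm5\varepsilon$ in the transition law. Let $E:=\{\hat\pi(a|s_i)>1/4\}$, where $\hat\pi$ is the output.

In $\mathcal M^+$, the event $E$ forces an error above $5\varepsilon/4$ at $s_i$, by (10).

Now consider $\mathcal M^-$. Any two visits to $s_i$ are separated by a complete stay at $x^+$ or $x^-$. The length $\zeta$ of such a stay satisfies $\mathbb E\gamma^\zeta=\gamma/(1+\gamma)\le1/2$. So the expected discounted number of visits to $s_i$ is at most 2, under any policy. Outside $E$, (10) gives $V^{\hat\pi}(s_i)\ge V(s_i)-5\varepsilon/2$. Playing $a$ at $s_i$ and action 1 elsewhere costs at most $V(s_i)-5\varepsilon$. Thus outputs outside $E$ are not $\varepsilon$-optimal.

The same visit bound gives $V-10\varepsilon\le V^*\le V$ in $\mathcal M^-$. Since $10\varepsilon<1/4$, action 1 remains optimal at tree nodes. Both alternatives therefore have an irreducible optimal policy, and the algorithm is correct on them.

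One of $E$ and its complement has probability at least $1/2$ in the original instance. That event has probability at most $\delta$ in $\mathcal M^+$ or $\mathcal M^-$, respectively. The changed transition probability moves by at most $32\bar\Delta(s_i,a)/\Gamma$. By (9) and data processing,

$$\mathbb E[N_{(s_i,a)}]\cdot\frac92\Big(\frac{32\,\bar\Delta(s_i,a)}\Gamma\Big)^2\ \ge\ \mathrm{kl}(\tfrac12,\delta)\ \ge\ \frac12\ln\frac1{4\delta}.\tag{11}$$

*Summing the trips.* Let $F_j$ count passages through gate $g_j$. A play of an action $a\ge2$ at $s_i$ leaves the targets. It is therefore preceded by its own passage through some $g_j$ with $j\ge i$. Since the $d_j$ are sorted,

$$\sum_i\sum_{a\ge2}d_iN_{(s_i,a)}\le\sum_jd_jF_j.$$

Also $d_j\mathbb E[F_j]=\mathbb E[N_{(g_j,1)}]$, so the right side has mean at most $\mathbb E[T_{\rm stop}]$. Substituting (11) proves the theorem, with constant $1/9216$. ∎

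### Proof of Corollary 4.3

The lower bound is Theorem 4.2. Under $\pi^*$, split the trajectory at its exits from $\{x^+,x^-\}$. The resulting cycles are independent with mean length $O(m)$, and the first exit takes $O(m)$ expected steps from any state.

A cycle that starts at the root visits every target, and this has probability at least $1/2$. Any other given state is visited with probability at least $1/(4m)$ per cycle. By Wald's identity, $D_1=O(m)$ at targets and $D_1=O(m^2)$ elsewhere. The corresponding weights are $\varepsilon^{-2}$ and 16. ∎

### Proof of Theorem 4.5

We have $\eta\le1/4$ and $\gamma^{m-1}\ge\gamma^\Gamma\ge(3/4)^4$. Under any policy, $g$ is reached in $O(\Gamma)$ expected steps, and a cycle through the gate has mean length $O(d)$. A cycle visits each $s_i$ with probability at least $(3/4)^4$. It visits each of $x^\pm$ with probability at least $(1-\gamma^m)/4\ge(1-1/e)/4$. So all policies are irreducible and all hitting times are $O(d)$. As $w\le\varepsilon^{-2}$, we get $\mathcal C_{\max}=O(\Gamma^3d\varepsilon^{-2})$.

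At $s_i$, $\tilde c$ equals 0 for $\sigma_i$ and $\gamma\eta/4$ for the other action. Let $Y:=\frac1m\sum_i(1-\hat\pi(\sigma_i|s_i))$. By (10) and $\gamma^{2(i-1)}\ge1/10$,

$$V^{\hat\pi}(s_1)-V^*(s_1)\ \ge\ \frac{\gamma\eta}4\sum_i\gamma^{2(i-1)}\big(1-\hat\pi(\sigma_i|s_i)\big)\ \ge\ \frac{3\eta\Gamma}{160}\,Y\ \ge\ 8\varepsilon Y.$$

A correct algorithm therefore has $\mathbb E_\sigma[Y]\le1/8+\delta\le1/4$ for every $\sigma$.

We now apply Assouad's argument. Let $\sigma^i$ differ from $\sigma$ only at $i$. The expected masses on the wrong action at $s_i$ in these two instances sum to at least $1-\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^i})$. Averaging over $\sigma$ and $i$ gives a pair with total variation at least $1/2$. By Pinsker's inequality, its divergence is at least $1/2$.

In (9), each visit to $s_i$ contributes at most $16\eta^2/(3\Gamma)$. Each such visit needs its own passage through the gate, so their expected number is at most $\mathbb E_\sigma[T_{\rm stop}]/d$. Hence

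$$\mathbb E_\sigma[T_{\rm stop}]\ \ge\ \frac{3\Gamma d}{32\eta^2}\ =\ \Omega\big(\Gamma^3d\,\varepsilon^{-2}\big).\qquad∎$$
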